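# An Elementary Proof of Uniqueness for the Continuous LASSO and its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Continuous LASSO (CLASS) of Panahi and Viberg estimates Directions of Arrival (DOAs) without a grid. Their analysis rests on a uniqueness theorem: on a uniform linear array with $m$ sensors, the noisy and noiseless solutions are unique and contain at most $m-1$ directions. As stated, this theorem is false. We determine exactly the data for which it fails and prove its full conclusion for all other data, with any number of snapshots and any regularization parameter. Existence, uniqueness and sparsity all follow from one application of the Lagrange multiplier rule and a root count. The proof needs no duality theorem, subgradients, measures or Carathéodory decomposition.**

***Index Terms*—Continuous LASSO, DOA estimation, atomic norm, uniqueness, Lagrange multipliers.**

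## I. Introduction

MINIMIZING an $\ell_1$ cost over a continuum of complex exponentials is a standard way to estimate frequencies and directions. It appears as CLASS [1], as total variation minimization [2], [3], [4], and as atomic norm minimization for several snapshots [5]. The main structural result of [1] is its Theorem 3, which asserts that the CLASS solution is always unique and has fewer directions than there are sensors. The continuity and discretization theorems of that paper are deduced from it.

The usual route to such a statement is a dual certificate, a trigonometric polynomial bounded by one that has modulus one on the support of every solution. This route is known to break down when the modulus is constant [3], and uniqueness can then fail [6]. For one noiseless snapshot, uniqueness and the number of terms are studied in [6], [7], [8]. For real measures, [8] gives a complete classification by the spectrum of a Toeplitz matrix. The obstruction is therefore not new. Our contribution is an elementary proof of the sharp statement in the whole setting of [1].

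### Framework

We keep the setting of [1], with complex data, any number of snapshots and no separation condition. Since [1, Theorem 3] cannot be proved as printed, we establish the following.

a) Its conclusion holds for every data matrix outside an explicit *exceptional* set.

b) Its conclusion fails for every data matrix in that set, so the hypothesis of a) cannot be weakened.

### Methodology

*Uniqueness:* The simplest earlier proof that we know is the certificate argument (see [6, Proposition 2.1] and [8, Propositions 1 and 2]). It has five steps:

1. obtain a solution by weak-* compactness or Carathéodory's theorem;
2. obtain a certificate by the Hahn–Banach theorem or convex duality;
3. show that the certificate localizes every solution;
4. count double roots;
5. invert a Vandermonde matrix.

We keep the last two steps and dispense with the machinery of the first three. The point is that a multiplier is needed only for a minimizer with at least $m$ directions. At such a minimizer the cost is smooth and the constraint has full rank, so ordinary calculus supplies it. Varying the directions then produces the double roots, and no global bound on the polynomial has to be proved. The same argument gives existence, and it treats the noisy and noiseless problems together.

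*Non-uniqueness:* The corresponding part of [8] uses the Herglotz theorem and the Carathéodory–Fejér–Pisarenko decomposition. We use the root count again, with the implicit function theorem.

*Earlier ideas:* Counting double roots and averaging two solutions are already in [1]. Double-root arguments are also classical in moment theory [9]. The closest argument to ours is that of Busbib and Wiesel [10, Theorem 1], who obtain $m$ double roots from stationarity in amplitudes and frequencies for the Toeplitz covariance likelihood. The surjectivity used in Appendix B is also observed there.

### Paper Constitution

Section II states the problem, and Section III puts its two versions in a common form. Section IV gives the theorem and its consequences. Appendix A proves uniqueness, and Appendix B proves that the hypothesis is necessary.

## II. Problem Statement

### A. The Array Model

An array of $m\ge2$ sensors records $T\ge1$ snapshots, collected in $\mathbf X\in\mathbb C^{m\times T}$. For the half-wavelength Uniform Linear Array (ULA), the steering vector is

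$$\mathbf a(\phi)=[1\ \ e^{j\phi}\ \dots\ e^{j(m-1)\phi}]^\top, \tag{1}$$

where $\phi=\pi\cos\theta$ is the electrical angle of the direction $\theta$. Angles are taken modulo $2\pi$, since the two endfire directions have the same steering vector. For matrices or rows of equal size, we write $\langle\mathbf U,\mathbf W\rangle=\operatorname{Re}\operatorname{Tr}(\mathbf U^H\mathbf W)$ and $\|\mathbf U\|^2=\langle\mathbf U,\mathbf U\rangle$.

### B. The CLASS Estimators

For $\lambda>0$, the problem $\mathscr P_t$ of [1] is

$$\min\ \frac12\Big\|\mathbf X-\sum_{k=1}^n\mathbf a(\phi_k)\mathbf s_k\Big\|^2+\lambda\sum_{k=1}^n\|\mathbf s_k\|. \tag{2}$$

The noiseless problem $\mathscr P_{t,\mathrm{nl}}$, which we label $\lambda=0$, is

$$\min\ \sum_{k=1}^n\|\mathbf s_k\|\quad\text{subject to}\quad\sum_{k=1}^n\mathbf a(\phi_k)\mathbf s_k=\mathbf X. \tag{3}$$

Both minima are over $n\ge0$, distinct angles $\phi_k$ and nonzero rows $\mathbf s_k\in\mathbb C^{1\times T}$. A minimizing set of pairs $(\phi_k,\mathbf s_k)$ is a *solution*, and $n$ is its *dimension*.

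A solution is *irreducible* if no solution uses only a proper subset of its angles. In [1], $\mathscr P_t$ is restricted to irreducible solutions. The dichotomy below holds with or without this restriction.

## III. Continuous LASSO

### A. A Common Construction

Fix $\lambda\ge0$. A *list* of length $n$ consists of pairs $(\phi_1,\mathbf s_1),\dots,(\phi_n,\mathbf s_n)$ and a matrix $\mathbf V\in\mathbb C^{m\times T}$ such that

$$\sum_k\mathbf a(\phi_k)\mathbf s_k+\lambda\mathbf V=\mathbf X. \tag{4}$$

In a list, angles may repeat and rows may vanish. Its cost is

$$J=\sum_k\|\mathbf s_k\|+\frac\lambda2\|\mathbf V\|^2. \tag{5}$$

If $\lambda>0$, then $\lambda J$ is the cost in (2). If $\lambda=0$, then $\mathbf V$ plays no role and we recover (3).

Merging pairs with the same angle, by adding their rows, preserves (4) and does not increase $J$. Inserting or deleting zero rows changes neither. Hence the solutions are exactly the lists of least cost that have distinct angles and nonzero rows.

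### B. Preliminary Observations

Two facts about (1) are needed.

**(F1)** Up to $m$ steering vectors with distinct angles are linearly independent, by the Vandermonde determinant.

**(F2)** If a trigonometric polynomial $f$ of degree at most $m-1$ satisfies $f=f'=0$ at $m$ distinct angles, then $f\equiv0$. Indeed, $e^{j(m-1)\phi}f(\phi)$ is a polynomial in $e^{j\phi}$ of degree at most $2m-2$ with $m$ double roots.

**Definition 1.** A matrix $\mathbf Q\in\mathbb C^{m\times T}$ is *flat* if $\|\mathbf a^H(\phi)\mathbf Q\|=1$ for all $\phi$. The data matrix $\mathbf X$ is *exceptional* at $\lambda$ if

$$\mathbf X=(\lambda\mathbf I+\mathbf R)\mathbf Q,\qquad \mathbf R=\sum_{k=1}^n w_k\,\mathbf a(\phi_k)\mathbf a^H(\phi_k), \tag{6}$$

for some flat $\mathbf Q$, weights $w_k>0$, and angles of which at least $m$ are distinct.

## IV. Uniqueness Analysis

### A. General Properties of the Solution Set

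**Theorem 1. The CLASS dichotomy.** Let $\lambda\ge0$ and $\mathbf X\in\mathbb C^{m\times T}$.

a) If $\mathbf X$ is not exceptional at $\lambda$, there is exactly one solution, and its dimension is at most $m-1$.

b) If $\mathbf X$ is exceptional at $\lambda$, every angle occurs in some irreducible solution, so there are infinitely many of these. With $\mathbf R$ and $\mathbf Q$ as in (6), the solutions are exactly the finite sets of pairs $(\psi_k,\ v_k\mathbf a^H(\psi_k)\mathbf Q)$ with distinct angles, $v_k>0$ and

$$\sum_k v_k\,\mathbf a(\psi_k)\mathbf a^H(\psi_k)\mathbf Q=\mathbf R\mathbf Q. \tag{7}$$

*Proof:* See Appendix A for a) and Appendix B for b). ∎

### B. Exceptional Data

Let $\mathbf e_1=[1\ 0\ \dots\ 0]^\top$.

**Corollary 1. Failure of the unrestricted statement.** Let $\lambda\ge0$, let $\mathbf u$ be a unit row, and let $\mathbf X=(1+\lambda)\mathbf e_1\mathbf u$. Then there are infinitely many irreducible solutions, and every solution has dimension at least $m$.

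*Proof:* The matrix $\mathbf Q=\mathbf e_1\mathbf u$ is flat, and $m$ equally spaced angles with weights $1/m$ give $\mathbf R=\mathbf I$. Thus $\mathbf X$ is exceptional, and (7) reads $\sum_k v_k\mathbf a(\psi_k)=\mathbf e_1$. The Hermitian Toeplitz matrix $\sum_k v_k\mathbf a(\psi_k)\mathbf a^H(\psi_k)$ then has first column $\mathbf e_1$, so it equals $\mathbf I$. This requires at least $m$ rank-one terms. ∎

The example also locates the gap in [1]. Lemma 1 of that paper counts the roots of a polynomial that may vanish identically, as happens for the residual $\lambda\mathbf e_1\mathbf u$.

Discarding a set of measure zero does not repair the statement. For $T=1$, every $\mathbf X=[x_0\ \dots\ x_{m-1}]^\top$ in the open set $|x_0|>\lambda+2\sum_{i\ge1}|x_i|$ is exceptional. To check this, put $c=x_0/|x_0|$ and $\mathbf Q=c\,\mathbf e_1$, and take $2m-1$ equally spaced angles with the positive weights

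$$w_k=\frac1{2m-1}\Big(|x_0|-\lambda+2\operatorname{Re}\sum_{i\ge1}\frac{x_i}{c}\,e^{-ji\phi_k}\Big).$$

Discrete orthogonality gives $\mathbf R\mathbf e_1=\mathbf X/c-\lambda\mathbf e_1$, which is (6).

### C. Recognizing the Unique Case

The next result checks the hypothesis of Theorem 1 a) from a single solution. It also shows that the theorem covers every case settled by the certificate argument.

**Corollary 2. Tests for uniqueness.** Let $\{(\phi_k,\mathbf s_k)\}$ be a solution, with residual $\hat{\mathbf N}=\mathbf X-\sum_k\mathbf a(\phi_k)\mathbf s_k$. Then $\mathbf X$ is not exceptional if either of the following holds.

a) $\|\hat{\mathbf N}\|\ne\lambda$.

b) Some matrix $\mathbf Z$ that is not flat satisfies $\lambda\mathbf Z=\hat{\mathbf N}$, $\ \mathbf a^H(\phi_k)\mathbf Z=\mathbf s_k/\|\mathbf s_k\|$ for all $k$, and $\|\mathbf a^H(\phi)\mathbf Z\|\le1$ for all $\phi$.

*Proof:* Suppose that $\mathbf X$ is exceptional. By (6) and (7), $\hat{\mathbf N}=\lambda\mathbf Q$. Parseval's identity gives $\|\mathbf Q\|=1$, which excludes a).

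Under b), the given solution attains the lower bound (11) of Appendix B, so every solution does. This forces $\|\mathbf a^H(\phi)\mathbf Z\|=1$ at each angle of each solution. By Theorem 1 b), $\mathbf Z$ is then flat, a contradiction. ∎

## V. Conclusion

The uniqueness theorem of [1] holds exactly for the data that are not of the form (6). The reason is that a minimizer with $m$ or more directions is a regular point of a smooth problem, and its Lagrange multiplier must be flat.

Like the original theorem, Theorem 1 concerns finite sums of steering vectors. We have not re-examined the continuity, discretization and performance results of [1]. Wherever their proofs invoke uniqueness, the data must be assumed not to be exceptional.

## Appendix A: Uniqueness

**Lemma 1.** Suppose that a list has nonzero rows, has at least $m$ distinct angles, and minimizes $J$ among lists of its length. Then $\mathbf X$ is exceptional.

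*Proof:* Regard the angles and the real and imaginary parts of the $\mathbf s_k$ and $\mathbf V$ as variables. Since no row vanishes, $J$ is smooth near the list. The left side of (4) has a surjective derivative, because by (F1) the variations of the rows alone fill $\mathbb C^{m\times T}$.

The Lagrange multiplier rule therefore gives $\mathbf Q\in\mathbb C^{m\times T}$ such that, with $\mathbf q(\phi)=\mathbf a^H(\phi)\mathbf Q$, the list is a stationary point of

$$J-\sum_k\langle\mathbf q(\phi_k),\mathbf s_k\rangle-\lambda\langle\mathbf Q,\mathbf V\rangle. \tag{8}$$

Differentiating with respect to $\mathbf s_k$, $\phi_k$ and $\mathbf V$ yields

$$\mathbf q(\phi_k)=\frac{\mathbf s_k}{\|\mathbf s_k\|},\qquad\langle\mathbf q'(\phi_k),\mathbf s_k\rangle=0,\qquad\lambda\mathbf V=\lambda\mathbf Q. \tag{9}$$

Hence $f=\|\mathbf q\|^2-1$ and $f'=2\langle\mathbf q',\mathbf q\rangle$ vanish at every $\phi_k$. As $f$ is a trigonometric polynomial of degree at most $m-1$, (F2) shows that $\mathbf Q$ is flat. Substituting (9) into (4) gives (6) with $w_k=\|\mathbf s_k\|$. ∎

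We now prove Theorem 1 a). Assume that $\mathbf X$ is not exceptional.

*Uniqueness and dimension.* Take two solutions, possibly equal, with matrices $\mathbf V$ and $\mathbf V'$ and common cost $J_*$. Concatenate their pairs without merging, halve every row, and use the matrix $(\mathbf V+\mathbf V')/2$. This is a list with nonzero rows and cost

$$J_*-\frac\lambda8\|\mathbf V-\mathbf V'\|^2. \tag{10}$$

Since $J_*$ is the least cost, the new list is also a minimizer, and $\lambda\mathbf V=\lambda\mathbf V'$. By Lemma 1, the two solutions together use at most $m-1$ angles. By (4), they have the same sum $\sum_k\mathbf a(\phi_k)\mathbf s_k$. By (F1), they coincide.

*Existence.* For $n\ge m$, lists of length $n$ exist by (F1). Among them $J$ attains a minimum $J_n$, because its sublevel sets are compact (take $\mathbf V=\mathbf 0$ if $\lambda=0$).

Delete the zero rows of a minimizer. What remains is minimal for its own length, since any competitor can be padded with zero rows. By Lemma 1, it has at most $m-1$ distinct angles, so merging and padding give $J_m\le J_n$. Thus $J_m$ is the least cost over all lengths, and a solution exists. ∎

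## Appendix B: The Exceptional Case

*A lower bound.* Let $\mathbf Z$ satisfy $\|\mathbf a^H(\phi)\mathbf Z\|\le1$ for all $\phi$. For any list, (4) and the Cauchy–Schwarz inequality give

$$J-\langle\mathbf Z,\mathbf X\rangle+\frac\lambda2\|\mathbf Z\|^2=\sum_k\Big(\|\mathbf s_k\|-\langle\mathbf a^H(\phi_k)\mathbf Z,\mathbf s_k\rangle\Big)+\frac\lambda2\|\mathbf V-\mathbf Z\|^2\ \ge\ 0. \tag{11}$$

The value is zero if and only if $\lambda\mathbf V=\lambda\mathbf Z$ and $\mathbf s_k=\|\mathbf s_k\|\,\mathbf a^H(\phi_k)\mathbf Z$ for all $k$.

Now assume (6) and take $\mathbf Z=\mathbf Q$. The list with rows $w_k\mathbf a^H(\phi_k)\mathbf Q$ and $\mathbf V=\mathbf Q$ attains the bound. The solutions are therefore described by the equality conditions together with (4), which gives (7).

*Every angle occurs.* View $\mathbf R$ in (6) as a function of the weights and angles, with values in the real vector space of Hermitian Toeplitz matrices. Let $\mathbf B$ in this space be orthogonal to all partial derivatives at the given point. Then $f(\phi)=\mathbf a^H(\phi)\mathbf B\mathbf a(\phi)$ satisfies $f(\phi_k)=w_kf'(\phi_k)=0$, so $f\equiv0$ by (F2). The coefficients of $f$ are the diagonal sums of the Toeplitz matrix $\mathbf B$, and hence $\mathbf B=\mathbf 0$.

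The derivative is thus surjective. By the implicit function theorem, every Hermitian Toeplitz matrix near $\mathbf R$ is a sum of the same form with positive weights. Given an angle $\psi$, apply this to $\mathbf R-t\,\mathbf a(\psi)\mathbf a^H(\psi)$ for a small $t>0$. Adding the subtracted term back and merging equal angles gives a representation of $\mathbf R$ with positive weight at $\psi$. By (7), some solution uses $\psi$.

*Irreducibility.* Among the solutions that use $\psi$, choose one of least dimension, with weight vector $v$. Suppose that another solution uses a proper subset of its angles, and let $v'$ be its weight vector, extended by zeros. By minimality, $v'$ vanishes at $\psi$.

The two solutions have the same cost and the same residual, so their weights have the same sum. Hence $v_k<v'_k$ for some $k$. The vector $v+t(v-v')$ satisfies the linear equation (7) for every $t$. Increase $t$ from zero until an entry first vanishes. The weight at $\psi$ has grown, so we obtain a solution of smaller dimension that uses $\psi$, a contradiction. ∎
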